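\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\Lc}{\mathcal L}
\newcommand{\B}{\mathcal B}
\newcommand{\W}{\mathcal W}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}

\title{The Cost of Holding $N$ Particles at a Hyperbolic\\ McKean-Vlasov Steady State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least long-run quadratic cost $J_N$ of keeping $N$ interacting diffusions on the torus near a stationary state of their McKean-Vlasov equation, using finitely many control potentials common to all particles.
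The coefficients are smooth, and the gradients of the control potentials are assumed to generate a dense Lie algebra, as four Fourier modes do on the circle.
If the linearization passes the Hautus test, we prove that $NJ_N$ converges to a trace of the Riccati operator.
Our main result does not require this test.
Every unstable hyperbolic stationary state has an integer depth $r\ge1$ such that $cN^{-1/r}\le J_N\le C(\log N/N)^{1/r}$ for large $N$, and $r=1$ exactly when the test holds.
The lower bound covers all adapted controls, and the upper bound is achieved by bounded feedback from every initial configuration.
For the uniform state with no external potential and band-limited controls, we compute $r$ outside a discrete set of temperatures.
Every positive integer occurs in the attractive von Mises model with four controls.
\end{abstract}

\section{Introduction}

On the torus $\Omega=(\R/2\pi\Z)^d$, consider the controlled {\em McKean-Vlasov equation}
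\begin{equation}\label{eq:pde}
\partial_t\mu=\nabla\cdot\Bigl[\sigma\nabla\mu+\mu\nabla\Bigl(V+W*\mu+\sum_{j=1}^m u_j(t)\alpha_j\Bigr)\Bigr],
\end{equation}
with temperature $\sigma>0$, external potential $V$, interaction potential $W$, fixed shape functions $\alpha_j$, and scalar controls $u_j$.
It describes the large-$N$ limit of the empirical measure $\mu^N=N^{-1}\sum_i\delta_{X^i}$ of the particle system
\begin{equation}\label{eq:sde}
dX^i=-\nabla\Bigl(V+W*\mu^N+\sum_{j=1}^m u_j(t)\alpha_j\Bigr)(X^i)\,dt+\sqrt{2\sigma}\,dB^i,\qquad i=1,\dots,N.
\end{equation}

At low temperature the uncontrolled equation may have several stationary states, some of them unstable~\cite{CGPS}.
The PDE can remain at such a state $\bar\mu$ at no cost.
The particles cannot, since the noise keeps displacing $\mu^N$ by amounts of order $N^{-1/2}$.
The object of this paper is the optimal cost
\begin{equation}\label{eq:cost}
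J_N\coloneqq\inf\ \limsup_{T\to\infty}\frac1T\,\E\int_0^T\bigl(\|\mu^N_t-\bar\mu\|^2+|u(t)|^2\bigr)\,dt,
\end{equation}
where $\|\cdot\|$ is a negative Sobolev norm and the infimum runs over all adapted controls and all initial conditions.

Riccati feedback for the linear Fokker-Planck equation was developed by Breiten, Kunisch, and Pfeiffer~\cite{BKP}.
Kalise, Moschen, and Pavliotis~\cite{KMP1,KMP2} showed that it locally stabilizes~\eqref{eq:pde} when the shape functions are chosen to pass the Hautus test.
The one-dimensional experiments of~\cite{KMP1} use the fixed ansatz
\begin{equation}\label{eq:four}
\sin x,\quad\cos x,\quad\sin 2x,\quad\cos 2x,
\end{equation}
for which the test has to be checked case by case, and that paper raises the problem of passing to the particle system.
The closest result to ours is~\cite{KMP3}.
With eigenfunctions as shape functions, it shows that particles starting near $\bar\mu$ approach it at a prescribed rate, down to the sampling error in Wasserstein distance, and stay there for a time exponential in $N$.
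See~\cite{CC} for confinement near equilibria that are stable without control.

Convergence rates for the values of mean-field control problems are known on finite horizons when each particle has its own control~\cite{CDJS,Mun}.
Small-noise ergodic control with full actuation is analyzed in finite dimensions in~\cite{ABB}.
For deterministic bilinear equations, Lie brackets of low Fourier modes yield approximate controllability~\cite{AS,BP,DPU}.

These results do not say whether the Riccati design is optimal for~\eqref{eq:sde}.
Nor do they say what can be achieved when the shape functions miss an unstable mode, which is unavoidable for a fixed ansatz in the von Mises model at low temperature.
We answer the first question, and we answer the second up to a logarithm for hyperbolic states.

\subsection{Contributions and main results}

We assume throughout that $V$, $W$, and the $\alpha_j$ are smooth, that $W$ is even, and that the fields $\nabla\alpha_j$ generate a dense Lie algebra.
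The last condition holds for~\eqref{eq:four} and for the eight two-dimensional shape functions of~\cite{KMP1}.

If the Hautus test holds and $\Pi$ is the Riccati operator of the linearized problem, Theorem~\ref{thm:riccati} gives
\[
\lim_{N\to\infty}NJ_N=2\sigma\sum_{a=1}^d\int_\Omega\langle\Pi\partial_a\delta_x,\partial_a\delta_x\rangle\,\bar\mu(dx).
\]
The Riccati feedback attains this limit once it is supplemented by a maneuver that recovers from rare excursions.

Our main result, Theorem~\ref{thm:main}, concerns any unstable $\bar\mu$ that is {\em hyperbolic}, meaning that the linearization has no kernel among zero-mean functions.
There is an integer $r\ge1$, the {\em depth}, such that for large $N$
\[
c\,N^{-1/r}\le J_N\le C\,(\log N/N)^{1/r}.
\]
The depth is a deterministic quantity.
Along trajectories driven by controls of size $\eps$, the best stabilizability margin of the linearized PDE is of order $\eps^{r-1}$ (Corollary~\ref{cor:margin}).
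In particular, $r=1$ if and only if the Hautus test holds.
Thus the same few shape functions hold the particles at every hyperbolic state, and the exponent of the cost is always the reciprocal of an integer.
When the test fails, no control achieves the central limit order $1/N$.

Theorem~\ref{thm:fourier} computes the depth of the uniform state when $V=0$ and the controls act on the frequencies $0<|l|_\infty\le K$ (with $K\ge2$ if $d=1$).
Outside a discrete set of temperatures,
\[
r=\lceil k_*/K\rceil,\qquad k_*\coloneqq\max\{|k|_\infty:\text{the frequency $k$ is unstable}\}.
\]
For the von Mises model with~\eqref{eq:four}, the exponent therefore runs through $1,\frac12,\frac13,\dots$ as the temperature decreases.

Both bounds rest on Proposition~\ref{prop:coord}, which constructs polynomial coordinates on the unstable space whose coefficients depend on the past of the control.
They play the role of the privileged coordinates of geometric control~\cite{Bel,BS} and are related to realizations of Volterra series~\cite{Cro}.
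The dependence on the past accounts for the infinitely many stable modes.
The feedback follows the idea of Coron's return method~\cite{Cor}: it maintains a small oscillation along which the linearization is stabilizable.

\subsection{Outline of the paper}

Section~\ref{sec:prelim} collects the basic estimates.
Section~\ref{sec:riccati} treats the case in which the Hautus test holds.
Section~\ref{sec:depth} defines the depth and proves the main theorem, and Section~\ref{sec:fourier} computes the depth in examples.
The controllability result used for recovery is proved in Appendix~\ref{app:reach}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Fix $s>d/2+2$.
Let $\X_a$ be the zero-mean subspace of $H^{a-s}(\Omega)$, and write $\X=\X_0$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$.
This norm metrizes weak convergence on the compact set of probability measures.
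Constants $c,C>0$ do not depend on $N$.

For $u:\R\to\R^m$ and $k\in\Z$, set $[u]_k=\|u\|_{L^2(k,k+1)}$.
Let $\U$ be the Banach space with norm $\|u\|_\U=\sup_k[u]_k$, and let $\theta u=u(\cdot-1)$.
The {\em past} and the {\em future} of $u$ are its restrictions to $t<0$ and $t>0$.
We write $D_+$ for the derivative with respect to the future.
For a bounded c\`adl\`ag function $w:\R\to\X$, set $[w]_k=\sup_{[k,k+1]}\|w\|$ and $\|w\|_\infty=\sup_k[w]_k$.

\subsection{Model setup}

\begin{assumption}[Model assumptions]\label{ass}
The functions $V,W,\alpha_1,\dots,\alpha_m$ are smooth, $W$ is even, and $\bar\mu$ is a stationary probability density of~\eqref{eq:pde} with $u=0$.
The Lie algebra $\mathfrak g$ generated by $\nabla\alpha_1,\dots,\nabla\alpha_m$ is dense in $C(\Omega;\R^d)$.
\end{assumption}

This assumption is in force from now on.
The density $\bar\mu\propto\exp(-(V+W*\bar\mu)/\sigma)$ is smooth and positive.
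A control is {\em admissible} if it is progressively measurable for a filtration $(\mathcal F_t)$ in which the $B^i$ are independent Brownian motions, and $\E\int_0^T|u|^2<\infty$ for all $T$.
The initial positions are $\mathcal F_0$-measurable.

By It\^o's formula, $y=\mu^N-\bar\mu\in\X_2$ satisfies
\begin{equation}\label{eq:y}
dy=\Bigl(f(y)+\sum_ju_jg_j(y)\Bigr)dt+dM,\qquad dM=-\frac{\sqrt{2\sigma}}N\sum_i\nabla\delta_{X^i}\cdot dB^i,
\end{equation}
where $f=\Lc+\W$ and
\[
\Lc y=\nabla\cdot\bigl(\bar\mu\nabla(\sigma y/\bar\mu+W*y)\bigr),\quad
\W(y)=\nabla\cdot(y\nabla W*y),\quad
g_j(y)=\nabla\cdot\bigl((\bar\mu+y)\nabla\alpha_j\bigr).
\]
The maps $\Lc-\sigma\Delta$, $\W$, and $g_j$ are continuous polynomials from $\X_a$ to $\X_{a-1}$ for every $a$.
We put $\B u=\sum_ju_jg_j(0)$.
The PDE~\eqref{eq:pde} is~\eqref{eq:y} with $M=0$.

The martingale $M$ takes values in $\X_1$, where its quadratic variation grows at rate at most $C/N$.
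Set $\osc(I)=\sup_{t,t'\in I}\|M_t-M_{t'}\|_{\X_1}$.
A continuous Hilbert-valued martingale starting at zero, with quadratic variation at most $v$, exceeds $a$ in norm with probability at most $Ce^{-ca^2/v}$~\cite{KS}.
Hence there is $C_0$ such that, for all admissible controls and $N\ge2$,
\begin{equation}\label{eq:quiet}
\mathbb P\bigl(\osc([k,k+1])>b_N\bigr)\le N^{-3},\qquad b_N\coloneqq C_0(\log N/N)^{1/2}.
\end{equation}
We call an interval {\em quiet} if $\osc([k,k+1])\le b_N$ for every integer $k\ge0$ such that $[k,k+1]$ meets it.

\begin{lemma}[Pathwise estimates]\label{lem:energy}
A solution of $dy=(\Lc y+F)dt+dM$ satisfies
\begin{equation}\label{eq:lin}
\sup_{[0,T]}\|y\|\le C_T\bigl(\|y(0)\|+\|F\|_{L^2(0,T;\X_{-1})}+\osc([0,T])\bigr).
\end{equation}
The same holds if a bounded operator on $\X$ is added to $\Lc$.
If $y$ solves~\eqref{eq:y}, and $y'$ solves it with control $u'$ and $M=0$, then
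\begin{equation}\label{eq:stab}
\sup_{[0,T]}\|y-y'\|\le C\bigl(\|y(0)-y'(0)\|+\|u-u'\|_{L^2(0,T)}+\osc([0,T])\bigr),
\end{equation}
where $C$ depends on $T$ and on bounds for $y,y'$ in $\X$ and for $u,u'$ in $L^2(0,T)$.
\end{lemma}

\begin{proof}
Subtract $M-M_0$ from $y$, respectively from $y-y'$.
The result $e$ solves $\partial_te=\sigma\Delta e+S$, so $\frac d{dt}\|e\|^2\le C\|S\|_{\X_{-1}}^2$.
In the first case $\|S\|_{\X_{-1}}\le C(\|e\|+\osc)+\|F\|_{\X_{-1}}$.
In the second, $\|S\|_{\X_{-1}}\le C(1+|u|)(\|e\|+\osc)+C|u-u'|$.
Gr\"onwall's lemma gives both estimates.
\end{proof}

The next result follows from the saturation argument of~\cite{AS,BP}; see Appendix~\ref{app:reach}.
Let $S_0=\{\pm1,\pm2\}$ if $d=1$, and $S_0=\{\pm e_i,\ \pm e_i\pm e_j:i\ne j\}$ if $d\ge2$.

\begin{proposition}[Recovery]\label{prop:reach}
{\rm(i)} For each probability measure $\mu^*$ and each $\rho>0$, there are finitely many bounded controls, of finite durations at least $1$, such that every probability measure is steered by one of them, along~\eqref{eq:pde}, to within $\rho$ of $\mu^*$.

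{\rm(ii)} The density condition on $\mathfrak g$ holds if the shape functions span $\cos(l\cdot x)$ and $\sin(l\cdot x)$ for all $l\in S_0$.
\end{proposition}

A {\em recovery} consists in applying the control that (i) assigns to the current empirical measure.
By~\eqref{eq:stab}, a recovery on a quiet interval ends within $\rho+Cb_N$ of $\mu^*$.

\subsection{Spectral analysis and bounded trajectories}

The operator $\Lc$, with domain $\X_2$, generates an analytic semigroup and has compact resolvent.
Its generalized eigenfunctions and those of its transpose are smooth.
It is symmetric for the inner product $\int y\,(-\nabla\cdot\bar\mu\nabla)^{-1}y'$ (see also~\cite{KMP2}), so its eigenvalues are real and semisimple.
The {\em Hautus test} holds if no eigenfunction of $\Lc^*$ with eigenvalue $\lambda\ge0$ lies in $\ker\B^*$.
Let $P$ be the spectral projection for the positive eigenvalues.
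We identify its range with $\R^n$ and denote by $\Lambda$ the restriction of $\Lc$ to it.
The state $\bar\mu$ is {\em unstable} if $n\ge1$.

In the rest of this subsection $\bar\mu$ is hyperbolic.
Choose $\gamma>0$ with $2\gamma<|\lambda|$ for every eigenvalue $\lambda$, and set
\[
G(t)=e^{t\Lc}(I-P)\ \ (t\ge0),\qquad G(t)=-e^{t\Lambda}P\ \ (t<0),\qquad \G F=\int_\R G(\cdot-\tau)F(\tau)\,d\tau.
\]
Applying~\eqref{eq:lin} on unit intervals gives
\begin{equation}\label{eq:green}
\|\G F(t)\|\le C\sum_ke^{-2\gamma|t-k|}\|F\|_{L^2(k,k+1;\X_{-1})}.
\end{equation}
We use the Lyapunov-Perron equation~\cite{Hen}
\begin{equation}\label{eq:perron}
y=w+\G\Bigl(\W(y)+\sum_ju_jg_j(y)\Bigr).
\end{equation}
The linear equation has no nonzero bounded solution on $\R$.
Hence a bounded function solves~\eqref{eq:y} on $\R$, with noise acting on a bounded interval $I$ and with jumps $e_k$ at distinct integer times $t_k$, exactly when it solves~\eqref{eq:perron} with
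\begin{equation}\label{eq:w}
w=\int_IG(\cdot-\tau)\,dM_\tau+\sum_kG(\cdot-t_k)e_k.
\end{equation}

Borrowing a term from~\cite{BC}, we call a bounded analytic function $H$ on a ball about $0$ in the complexification of $\U$ {\em fading} if $|H(u)-H(u')|\le Ce^{-\gamma T}$ whenever $u=u'$ on $[-T,T]$.
By Cauchy's estimates, its derivatives are fading on a smaller ball, uniformly over bounded directions, and its homogeneous Taylor terms are fading on every ball.
Sums, products, and compositions with $\theta$ preserve this property.
We call $H$ {\em causal} if it depends only on the past.
The {\em order} of $H$ is the degree of its first nonzero Taylor term, its {\em leading term}.

\begin{lemma}[Bounded trajectories]\label{lem:perron}
For small $(u,w)$, real or complex, equation~\eqref{eq:perron} has a unique small solution $y[u,w]$.
It is analytic in $(u,w)$, and
\begin{equation}\label{eq:fade}
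\|y[u,w](t)-y[u',w'](t)\|\le C\sup_ke^{-\gamma|k-t|}\bigl([u-u']_k+[w-w']_k\bigr).
\end{equation}
The same holds in every $\X_a$.
Two small solutions on $(-\infty,t_0)$ with the same small control and the same jumps coincide if they have the same value of $Py(t_0-)$.
Finally, put
\[
\Gamma(u,w)\coloneqq Py[u,w](0),\qquad\Gamma(u)\coloneqq\Gamma(u,0).
\]
There is an analytic map $\Psi(u,z)$, causal and fading in $u$ uniformly for small $z$, such that
\begin{equation}\label{eq:back}
\Gamma(\theta u)=\Psi(u,\Gamma(u)),\qquad\Psi(0,z)=e^{-\Lambda}z+O(|z|^2).
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:green}, the right-hand side of~\eqref{eq:perron} is a polynomial in $(y,u,w)$ that contracts a small ball in $y$.
This gives existence, uniqueness, and analyticity.
To obtain~\eqref{eq:fade}, subtract the two equations, multiply by $e^{-\gamma|\cdot-t|}$, take the supremum, and absorb the small terms containing the difference of the solutions.

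For $t\le0$, the function $y=y[u,0]$ satisfies
\[
y(t)=e^{t\Lambda}z+\int_{-\infty}^0G(t-\tau)\Bigl(\W(y)+\sum_ju_jg_j(y)\Bigr)d\tau,\qquad z=\Gamma(u).
\]
The same contraction argument solves this equation for every small $z$, and we set $\Psi(u,z)=Py(-1)$.
Applied to the difference of two solutions on a half-line, it also gives the uniqueness statement.
\end{proof}

\section{Optimality of the Riccati feedback}\label{sec:riccati}

Suppose that the Hautus test holds; hyperbolicity is not needed in this section.
Then $(\Lc,\B)$ is stabilizable, the equation
\[
\Lc^*\Pi+\Pi\Lc-\Pi\B\B^*\Pi+I=0
\]
has a unique bounded nonnegative solution on $\X$, and $\Lc_\Pi=\Lc-\B\B^*\Pi$ is exponentially stable~\cite[Chs.~5 and~6]{CZ}.
Duhamel's formula gives $\|e^{t\Lc_\Pi}y\|\le Ct^{-1/2}e^{-ct}\|y\|_{\X_{-1}}$.
Since $\Pi=\int_0^\infty e^{t\Lc_\Pi^*}(I+\Pi\B\B^*\Pi)e^{t\Lc_\Pi}dt$, the form $p(y)=\langle\Pi y,y\rangle$ is positive for $y\neq0$, and
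\begin{equation}\label{eq:Pi}
|\langle\Pi y,y'\rangle|\le C\|y\|\,\|y'\|_{\X_{-1}}.
\end{equation}
Define the positive, weakly continuous functional
\[
\mathcal T(\mu)\coloneqq2\sigma\sum_{a=1}^d\int_\Omega\langle\Pi\partial_a\delta_x,\partial_a\delta_x\rangle\,\mu(dx).
\]

\begin{theorem}[Asymptotic optimality]\label{thm:riccati}
Under Assumption~\ref{ass} and the Hautus test, $NJ_N\to\mathcal T(\bar\mu)$.
The limit is attained, from every initial configuration, by a bounded feedback that alternates between $u=-\B^*\Pi y$ and recoveries.
\end{theorem}

\begin{proof}
It\^o's formula and the Riccati equation give, for any admissible control,
\begin{equation}\label{eq:ito}
dp(y)=\Bigl(|u+\B^*\Pi y|^2-\|y\|^2-|u|^2+\mathcal R+\frac{\mathcal T(\mu^N)}N\Bigr)dt+2\langle\Pi y,dM\rangle,
\end{equation}
where $|\mathcal R|\le C\|y\|(\|y\|^2+|u|^2)$ by~\eqref{eq:Pi}.

{\em Lower bound.}
Fix $\eta>0$.
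By compactness there is a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=1$ such that, for all probability measures $\mu=\bar\mu+y$, we have $\chi(p(y))=0$ when $\|y\|\ge\eta$.
By continuity, $\chi(p(y))\mathcal T(\mu)\ge\mathcal T(\bar\mu)-\eta-C_\eta\|y\|^2$.
Apply It\^o's formula to the bounded process $\int_0^{p(y)}\chi$.
The term containing $\chi'$ is at most $C_\eta\|y\|^2/N$ in absolute value.
After discarding the first square in~\eqref{eq:ito} and averaging in time, we find that the cost $J$ of the control satisfies
\[
\mathcal T(\bar\mu)-\eta\le(1+C\eta+C_\eta/N)\,NJ.
\]
Let $N\to\infty$ and then $\eta\to0$.

{\em Upper bound.}
Choose $T$ with $\|e^{T\Lc_\Pi}\|\le1/4$.
By~\eqref{eq:lin} and a continuity argument, there is $\rho>0$ with the following property for large $N$.
If $\|y(t_0)\|\le\rho$ and $u=-\B^*\Pi y$ on a quiet interval $[t_0,t_0+T]$, then
\[
\sup_{[t_0,t_0+T]}\|y\|\le C(\|y(t_0)\|+b_N),\qquad\|y(t_0+T)\|\le\tfrac12\|y(t_0)\|+Cb_N.
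\]
The controller repeats one decision: if $\|y\|\le\rho$, it uses the Riccati feedback for time $T$; otherwise it performs a recovery toward $\bar\mu$ with tolerance $\rho/2$.
If $[t-C\log N,t]$ is quiet, with $C$ large, then at time $t$ the Riccati feedback is in use and $\|y(t)\|\le Cb_N$.
By~\eqref{eq:quiet}, this fails with probability $O(N^{-2})$.
Since $y$ and $u$ are bounded, uniformly for $t\ge C\log N$ we have
\[
\E\bigl(|u+\B^*\Pi y|^2+|\mathcal R|\bigr)=O(b_N^3)=o(1/N),\qquad\E\,\mathcal T(\mu^N_t)\to\mathcal T(\bar\mu).
\]
Averaging~\eqref{eq:ito} in time completes the proof.
\end{proof}

\section{Optimal stabilization beyond the Hautus test}\label{sec:depth}

Throughout this section, $\bar\mu$ is hyperbolic and unstable.
A trajectory that stays near $\bar\mu$ must have unstable component $\Gamma(u)$ at time $0$.
The question is how far the future of $u$ can move this value once the past is fixed.

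\subsection{Causal coordinates and the depth}

Let $\mathcal C$ be the ring of real causal fading polynomials on $\U$, graded by degree.
By {\em causal coordinates} we mean functions
\[
\zeta(u)=\varphi(u,\Gamma(u)),\qquad\varphi\in\mathcal C[z_1,\dots,z_n]^n,\quad\varphi(0,0)=0,\quad\partial_z\varphi(0,0)\text{ invertible}.
\]

\begin{proposition}[Adapted coordinates]\label{prop:coord}
For every $j\ge1$ there are causal coordinates $\zeta=(\zeta',\zeta'')$, either block possibly empty, such that:
\begin{enumerate}
\item[(a)] each component $\zeta'_i$ has order $r_i<j$, and the vector $A'$ of their leading terms has $D_+A'(u)$ onto for some $u\in\U$;
\item[(b)] each component of $\zeta''$ has order at least $j$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $j=1$ take $\zeta''=\Gamma$.
Assume the statement for $j$, with $\zeta''$ nonempty, and let $A''$ be the Taylor term of $\zeta''$ of degree $j$.

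{\em Step 1: the action of the shift.}
By~\eqref{eq:back} and the inverse function theorem, $\zeta(\theta u)=\Phi(u,\zeta(u))$, where $\Phi$ is analytic and $\partial_\zeta\Phi(0,0)$ is similar to $e^{-\Lambda}$.
The Taylor coefficients of $\Phi$ lie in $\mathcal C$, being polynomials in those of $\Psi$, $\varphi$, and $\varphi(\theta\,\cdot,\cdot)$.

Give $u$ weight $1$, give $\zeta_i'$ weight $r_i$, and give $\zeta''$ weight $j$.
If $Q\in\mathcal C[a]$ and $Q(u,A'(u))\equiv0$, then $Q=0$.
Indeed, $D_+A'(u)$ is onto for $u$ in a nonempty open set, and varying the future of such a $u$ shows that $Q(u,\cdot)=0$.
Terms of $\Phi_i$ of weight less than $j$ do not involve $\zeta''$.
It follows that if the least weight occurring in $\Phi_i$ is less than $j$, it equals the order of $\zeta_i$.
Comparing Taylor terms now gives
\begin{equation}\label{eq:graded}
A'(\theta u)=\psi(u,A'(u)),\qquad A''(\theta u)=\Theta A''(u)+F(u,A'(u)).
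\end{equation}
Here $\Theta$ is a constant matrix, and $\psi_i$ and $F$ are polynomials over $\mathcal C$, homogeneous of weights $r_i$ and $j$.

The block of $\psi(u,a)$ of a given weight is a constant matrix times the corresponding block of $a$, plus a polynomial in $u$ and the blocks of lower weight.
These matrices and $\Theta$ are the diagonal blocks of the block triangular matrix $\partial_\zeta\Phi(0,0)$.
They are therefore diagonalizable, and their eigenvalues are eigenvalues of $e^{-\Lambda}$, which lie in $(0,1)$.
In particular, $\partial_a\psi$ is invertible.

{\em Step 2: the new directions do not depend on the control.}
Call $u$ {\em generic} if $D_+A'(u)$ is onto and, subject to this, $D_+(A',A'')(u)$ has maximal rank.
Generic controls form a nonempty open set.
For such $u$, put
\[
E(u)\coloneqq D_+A''(u)\bigl(\ker D_+A'(u)\bigr).
\]
The fading property and maximality of the rank imply:
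\begin{equation}\label{eq:cont}
\parbox{0.85\textwidth}{if $u$ is generic, $(u^T)$ is bounded in $\U$, and $u^T=u$ on $[-T,T]$, then $u^T$ is generic for large $T$ and $E(u^T)\to E(u)$.}
\end{equation}
Differentiating~\eqref{eq:graded} in future directions shows that $\theta u$ is generic and that $\Theta E(u)\subseteq E(\theta u)$.
The dimensions agree, so equality holds.

If $u$ is generic and has integer period $T$, then $\Theta^TE(u)=E(u)$.
As $\Theta$ is diagonalizable with positive eigenvalues, it is a polynomial in $\Theta^T$, and so $\Theta E(u)=E(u)$.
Applying~\eqref{eq:cont} to the periodic extensions of $u|_{[-T,T]}$, we obtain $E(\theta u)=\Theta E(u)=E(u)$ for every generic $u$.

Given generic $u^1,u^2$, let $v^T$ equal $u^1$ on $[-T,T]$, equal $u^2(\cdot+2T)$ on $[-3T,-T]$, and vanish elsewhere.
Then
\[
E(u^1)=\lim_TE(v^T)=\lim_TE(\theta^{2T}v^T)=E(u^2).
\]
Thus $E(u)$ is a fixed $\Theta$-invariant subspace $E$.

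{\em Step 3: the remaining directions satisfy polynomial relations.}
Let $\xi$ be a covector with $\xi|_E=0$ and $\xi\Theta=\kappa\xi$, where $\kappa\in(0,1)$.
At generic controls, $\xi D_+A''$ vanishes on $\ker D_+A'$.
By the submersion theorem, each generic $u$ has an analytic germ $q_u$ at $A'(u)$ such that
\[
\xi A''(\tilde u)=q_u(A'(\tilde u))\qquad\text{for all $\tilde u$ near $u$ with the same past.}
\]
Choose a space $S$ of future directions on which $DA'(u)$ is invertible.
Inverting $A'$ on $u+S$ shows that
\begin{equation}\label{eq:rational}
\parbox{0.85\textwidth}{each derivative of $q_u$ at $A'(u)$ is a polynomial in the derivatives of $A'$ and $A''$ along $S$ at $u$, divided by a power of $\det DA'(u)|_S$.}
\end{equation}

Fix $\vartheta<1$ larger than all eigenvalues of $e^{-\Lambda}$, and an integer $L\ge1$ with $\vartheta^L<\kappa$.
We claim that $q_u$ is a polynomial of degree at most $jL$.
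Suppose first that $u$ is periodic, and let $\psi^k=\psi(\theta^{k-1}u,\cdot)\circ\dots\circ\psi(u,\cdot)$.
Its $i$th component has weighted degree at most $r_i$ in $a$, for all $k$.
By induction on the weights in the triangular structure,
\[
|\psi^k(a)-A'(\theta^ku)|\le C\vartheta^k|a-A'(u)|\qquad\text{if }|a-A'(u)|\le1.
\]
Only finitely many germs $q_{\theta^ku}$ occur.
We may therefore iterate~\eqref{eq:graded} on a fixed neighborhood of $A'(u)$:
\[
q_u(a)=\kappa^{-k}q_{\theta^ku}(\psi^k(a))-\sum_{i<k}\kappa^{-i-1}\xi F(\theta^iu,\psi^i(a)).
\]
Replacing $q_{\theta^ku}$ by its Taylor polynomial of degree $L-1$ produces an error $O((\vartheta^L/\kappa)^k)$.
Hence $q_u$ is a limit of polynomials of degree at most $jL$, which proves the claim for periodic $u$.
For any generic $u$, periodic approximation, fading, and~\eqref{eq:rational} show that all derivatives of $q_u$ of order above $jL$ vanish at $A'(u)$.
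The claim follows.

{\em Step 4: correction of the coordinates.}
There is a generic $v$ with zero past, namely $\theta^T(u\mathbf 1_{[-T,T]})$ with $u$ generic and $T$ large.
For small $h$ supported in the past, $h+v$ is generic.
The identity
\[
\xi A''(h+v')=q_{h+v}(A'(h+v'))
\]
holds for futures $v'$ near $v$, hence for all futures $v'$, because both sides are polynomials in $v'$.
By~\eqref{eq:rational}, each coefficient of $q_{h+v}$ is, as a function of $h$, a quotient of elements of $\mathcal C$ whose denominator is nonzero at $h=0$.
Its Taylor terms thus lie in $\mathcal C$.
Collecting the terms of degree $j$ in $u=h+v'$ gives
\[
\xi A''(u)=Q_\xi(u,A'(u)),\qquad Q_\xi\in\mathcal C[a]\text{ homogeneous of weight }j.
\]
Consequently $\xi\zeta''-Q_\xi(u,\zeta')$ has order at least $j+1$.

The annihilator of $E$ has a basis of such covectors $\xi$, and we take the corresponding corrected functions as the new block $\zeta''$.
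Choose covectors $\xi'$ whose restrictions form a basis of $E^*$, and append the functions $\xi'\zeta''$ to $\zeta'$.
By the definition of $E$, the map $D_+(A',(\xi'A'')_{\xi'})$ is onto at generic controls.
The new functions are causal coordinates and satisfy (a) and (b) for $j+1$.
\end{proof}

If $\zeta''$ becomes empty at some stage, we define the {\em depth} of $\bar\mu$ as $r=\max_ir_i$.
Otherwise we put $r=\infty$.
The depth does not depend on the choices made, because it is determined by the stabilizability margin
\[
\mathfrak m(\eps)\coloneqq\sup_{\|u\|_\U\le\eps}\ \min_{|\xi|=1}\|\xi D_+\Gamma(u)\|.
\]

\begin{corollary}[Characterization of the depth]\label{cor:margin}
If $r<\infty$, then $c\eps^{r-1}\le\mathfrak m(\eps)\le C\eps^{r-1}$ for small $\eps$.
If $r=\infty$, then $\mathfrak m(\eps)=O(\eps^j)$ for all $j$.
Moreover, $r=1$ if and only if the Hautus test holds.
\end{corollary}

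\begin{proof}
We have $D_+\zeta=\partial_z\varphi\,D_+\Gamma$, with $\partial_z\varphi$ invertible near zero.
A coordinate of order at least $j$ therefore gives $\mathfrak m(\eps)=O(\eps^{j-1})$.
If $\zeta''$ is empty and $D_+A'(u)$ is onto, the lower bound follows from
$D_+\zeta(\eps u)=\operatorname{diag}(\eps^{r_i-1})(D_+A'(u)+O(\eps))$.
Finally, $D_+\Gamma(0)v=-\int_0^\infty e^{-t\Lambda}P\B v\,dt$ is onto exactly when $(\Lambda,P\B)$ is controllable, which is the Hautus test.
\end{proof}

\subsection{A Lie bracket test}

For vector fields on the space of smooth zero-mean functions, put $[Y,Z]=DZ\,Y-DY\,Z$.
Let $\mathcal S_q$ be the span of the iterated brackets of $f,g_1,\dots,g_m$ that contain between $1$ and $q$ control fields $g_j$ and any number of copies of $f$.

\begin{proposition}[Finiteness of the depth]\label{prop:bracket}
If $\{PZ(0):Z\in\mathcal S_q\}=\R^n$, then $r\le q$.
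In particular, $r<\infty$ under Assumption~\ref{ass}.
\end{proposition}

\begin{proof}
Suppose that $r>q$.
Then some coordinate $\zeta_i=\varphi_i(u,\Gamma(u))$ has order at least $q+1$.
Put $\xi_u=\partial_z\varphi_i(u,\Gamma(u))$, so that $\xi_0\neq0$, and write $y=y[u,0]$.
For a bracket $Z$ and $\tau>0$, consider the response to a jump at time $\tau$,
\[
I_Z(u,\tau)\coloneqq\xi_u\,\partial_w\Gamma(u,0)\bigl[G(\cdot-\tau)Z(y(\tau))\bigr].
\]
By Lemma~\ref{lem:perron} in $\X_a$ with $a$ large, $I_Z$ is analytic in small $u$, uniformly in $\tau$.
It is continuous in $\tau>0$, by dominated convergence in the linearization of~\eqref{eq:perron}.

Differentiating~\eqref{eq:perron} gives $D_+\zeta_i(u)v=\int_0^\infty\sum_jv_jI_{g_j}(u,\tau)\,d\tau$.
Hence $I_{g_j}(\cdot,\tau)$ has order at least $q$ for all $\tau>0$.
Next, for $\chi\in C_c^\infty(0,\infty)$, the function $\chi Z(y)$ vanishes at time $0$ and solves the equation linearized along $y$ with source $\chi'Z+\chi[f+\sum_ju_jg_j,Z]$.
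The response to this source is therefore zero, which means that
\begin{equation}\label{eq:I}
\partial_\tau I_Z=I_{[f,Z]}+\sum_ju_j(\tau)I_{[g_j,Z]}.
\end{equation}

Suppose that $I_Z$ has order at least $k$ for all $\tau$.
Denoting Taylor terms by superscripts, we get from~\eqref{eq:I}
\[
I^{(l)}_{[f,Z]}(u,\tau)+\sum_ju_j(\tau)I^{(l-1)}_{[g_j,Z]}(u,\tau)=0\qquad\text{for $l<k$ and a.e. }\tau.
\]
Replace $u$ by an arbitrary constant on an interval shrinking to a given $\tau$.
The change tends to zero in $\U$, so each of the Taylor terms above vanishes separately.
Thus bracketing with $f$ preserves the lower bound on the order, and bracketing with $g_j$ lowers it by at most one.
By the Jacobi identity, such successive brackets span $\mathcal S_q$.
For $Z\in\mathcal S_q$ we conclude that $0=I_Z(0,\tau)=-\xi_0e^{-\tau\Lambda}PZ(0)$, which contradicts the hypothesis.

For the last assertion, the brackets of the $g_j$ alone span the values $\nabla\cdot(\bar\mu X)$, $X\in\mathfrak g$.
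A covector $\xi P$ is integration against a smooth function $\phi$.
If it annihilates these values, then $\int\bar\mu X\cdot\nabla\phi=0$ for all $X\in\mathfrak g$.
By density $\nabla\phi=0$, so $\xi=0$.
\end{proof}

\subsection{The lower bound}

From now on, $\zeta=\varphi(u,\Gamma(u))$ denotes the final coordinates, with orders $r_i\le r_n=r$ and leading terms $A$.
Set $\eta=\gamma/(2(r+1)^2)$.
The following estimate lets us use controls that grow slowly away from time $0$.

\begin{lemma}[Slowly growing controls]\label{lem:grow}
Let $H$ be fading, of order at least $j$, where $0\le j\le r$, and let $H^{(j)}$ be its Taylor term of degree $j$.
If $\|u\|_\U$ and $\eps$ are small and $[u]_k\le\eps e^{\eta|k|}$ for all $k$, then for every integer $T\ge0$,
\[
|H(u)-H^{(j)}(u\mathbf 1_{[-T,T]})|\le C\eps^j\bigl(e^{-\gamma T/2}+\eps^{1/2}\bigr).
\]
In particular, $|H(u)|\le C\eps^j$.
\end{lemma}

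\begin{proof}
Write $u^k=u\mathbf 1_{[-k,k]}$ and $\ell=\lceil(r+1)\gamma^{-1}\log(1/\eps)\rceil$.
Fading gives $H(u)-H(u^\ell)=O(\eps^{r+1})$.
Since $\|u^\ell\|_\U\le C\eps^{1-1/(2r+2)}$, Taylor's formula gives $H(u^\ell)-H^{(j)}(u^\ell)=O(\eps^{j+1/2})$.
By homogeneity and fading, $|H^{(j)}(u^{k+1})-H^{(j)}(u^k)|\le C\eps^je^{(j\eta-\gamma)k}$.
Sum this bound over $k$ between $T$ and $\ell$.
\end{proof}

\begin{proposition}[Lower bound]\label{prop:lower}
We have $\liminf_{N\to\infty}N^{1/r}J_N>0$.
\end{proposition}

\begin{proof}
For $r=1$ this follows from Theorem~\ref{thm:riccati}.
Let $r\ge2$, and suppose that $N^{1/r}J_N\to0$ along a subsequence.
We show that the future noise could then be predicted from the past.

Choose $\eps=\eps(N)$ and admissible controls of cost $o(\eps^2)$, with $b_N\le\eps=o(N^{-1/(2r)})$.
Let $\ell=\lceil\gamma^{-1}\log N\rceil$, so that $\eps e^{\eta\ell}\le N^{-c}$ for large $N$.
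By averaging, there is a deterministic integer $t_0\ge\ell+1$ with
\begin{equation}\label{eq:window}
\E\int_{-\ell-1}^{\ell}e^{-2\eta|t|}\bigl(\|y\|^2+|u|^2\bigr)(t_0+t)\,dt=o(\eps^2).
\end{equation}
Move the time origin to $t_0$.
With probability tending to one, the integral is at most $\eps^2$ and $[-\ell-1,\ell]$ is quiet.
On this event, apply~\eqref{eq:stab} with $y'=0$ and $u'=0$, starting where $\|y\|$ is smallest on $[k-1,k]$.
This gives
\[
[u]_k+[y]_k\le C\eps e^{\eta|k|}\le CN^{-c},\qquad-\ell\le k<\ell.
\]

Put $\tilde u=u\mathbf 1_{[-\ell,\ell)}$.
By~\eqref{eq:w} and uniqueness, $y\mathbf 1_{[-\ell,\ell)}=y[\tilde u,w+w']$, where
\[
w=\int_{-\ell}^\ell G(\cdot-\tau)\,dM_\tau,\qquad w'=G(\cdot+\ell)y(-\ell)-G(\cdot-\ell)y(\ell).
\]
Estimate~\eqref{eq:lin} on unit intervals gives $\|w\|_\infty\le Cb_N$.
By~\eqref{eq:fade}, the effect of $w'$ at time $0$ is $O(e^{-\gamma\ell})=O(1/N)$.
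Since $\partial_w\Gamma(0,0)w=Pw(0)$, we obtain
\[
Py(0)=\Gamma(\tilde u)+Pw(0)+O(N^{-c}b_N+1/N).
\]
Let $\xi=\partial_z\varphi_n(0,0)\ne0$.
Lemma~\ref{lem:grow} gives $\zeta_n(\tilde u)=O(\eps^r)=o(N^{-1/2})$, and hence
\[
\varphi_n(\tilde u,Py(0))=\xi Pw(0)+o(N^{-1/2}).
\]
In other words, $Y_N-\Xi_N\to0$ in probability, where
\[
Y_N\coloneqq\sqrt N\,\varphi_n(\tilde u,Py(0)),\qquad\Xi_N\coloneqq-\sqrt N\int_0^\ell\xi e^{-\tau\Lambda}P\,dM_\tau.
\]

The variable $Y_N$ is $\mathcal F_0$-measurable because $\varphi_n$ is causal, while $\E[\Xi_N|\mathcal F_0]=0$.
The covector $\xi e^{-\tau\Lambda}P$ is integration against a smooth nonconstant function $\phi_\tau$ that decays exponentially in $\tau$.
The martingale defining $\Xi_N$ has quadratic variation $2\sigma\int_0^\ell\int|\nabla\phi_\tau|^2d\mu^N_\tau\,d\tau$.
Therefore $\E\Xi_N^4\le C$, and~\eqref{eq:window} gives $\E\Xi_N^2\ge c$.
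On the other hand, $\E[\Xi_N\arctan Y_N]=0$, so $\E[\Xi_N\arctan\Xi_N]\to0$.
Thus $\Xi_N\to0$ in probability, which is incompatible with the two moment bounds.
\end{proof}

\subsection{The feedback law}

By fading and density, there are bounded controls $v,\omega_1,\dots,\omega_n$, supported in an interval $[0,T_0]$ with $T_0$ an integer, such that the matrix $DA(v)\omega=(DA_i(v)\omega_l)_{il}$ is invertible.
Here $v$ is obtained as in Step 4 above.
Write $\omega a=\sum_la_l\omega_l$, and fix $\rho>0$ such that $DA(v+\omega a)\omega$ is invertible for $|a|\le\rho$.
For an integer $T\ge2T_0$ and amplitudes $\eps_k=\max\{2^{-k}\eps_0,\eps_*\}$, where $0\le\eps_*\le\eps_0$, consider
\begin{equation}\label{eq:plan}
u=\sum_{k\ge0}\eps_k\,(v+\omega a_k)(\cdot-kT),\qquad w=\sum_{k\ge0}G(\cdot-kT)e_k,
\end{equation}
with $|a_k|\le\rho$ and $\|e_k\|\le\eps_k^r$.

\begin{lemma}[One correction]\label{lem:correct}
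There are $T$, $\eps_0$, and $c_0>0$ such that the following holds for all $\eps_*$, all $k$, and all allowed values of the other parameters in~\eqref{eq:plan}.
The image of the ball $|a_k|\le\rho$ under $a_k\mapsto Py[u,w](kT)$ contains the ball of radius $c_0\eps_k^r$ about the image of $a_k=0$.
\end{lemma}

\begin{proof}
Move the time origin to $kT$, and write $\eps=\eps_k$ and $a=a_k$.
If $T\ge\eta^{-1}\log2$, then $[u]_i\le C\eps e^{\eta|i|}$ and $[w]_i\le C\eps^re^{\gamma|i|}$, with $C$ independent of $T$.
On $[-(T-T_0),T-T_0]$ we have $u=\eps(v+\omega a)$.
Lemma~\ref{lem:grow}, applied to the functions $D\zeta_i(\cdot)\omega_l$ with $j=r_i-1$, yields
\[
\partial_a\zeta(u)=\operatorname{diag}(\eps^{r_i})\Bigl(DA(v+\omega a)\omega+O\bigl(e^{-\gamma T/4}+\eps^{1/2}\bigr)\Bigr).
\]
Take $T$ large and then $\eps_0$ small.
Since $\partial_a\zeta=\partial_z\varphi\,\partial_a\Gamma(u)$, the matrix $\partial_a\Gamma(u)$ has an inverse of norm at most $C\eps^{-r}$.
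By~\eqref{eq:fade} and Cauchy's estimate, $\partial_a\Gamma(u,w)-\partial_a\Gamma(u)=O(\eps^{r+1})$.
So $\partial_a\Gamma(u,w)$ satisfies the same bound on the whole ball $|a|\le\rho$.
Any segment of length less than $\rho\eps^r/C$ issuing from the image of $0$ can therefore be lifted to this ball.
\end{proof}

We can now combine the two halves of the argument.

\begin{theorem}[Optimal exponent]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\bar\mu$ be hyperbolic and unstable.
Then its depth $r$ is finite, and there are $c,C,N_0$ such that
\[
c\,N^{-1/r}\le J_N\le C\,(\log N/N)^{1/r},\qquad N\ge N_0.
\]
Moreover, for $N\ge N_0$ there is a sampled-data feedback with memory, bounded uniformly in $N$, such that for every initial configuration and all $t\ge0$,
\begin{equation}\label{eq:uniform}
\E\bigl(\|\mu^N_t-\bar\mu\|^2+|u(t)|^2\bigr)\le Ce^{-ct}+C(\log N/N)^{1/r}.
\end{equation}
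\end{theorem}

\begin{proof}
By Propositions~\ref{prop:bracket} and~\ref{prop:lower}, it remains to prove~\eqref{eq:uniform}.
Let $T$ and $\eps_0$ be as in Lemma~\ref{lem:correct}.
We will fix a small $\kappa\in(0,1]$ and then a large $C_1$, and we put $\eps_*=(C_1b_N)^{1/r}$.

Let $u^{-1}$ be the control~\eqref{eq:plan} with all $a_k=0$, and set $w^{-1}=0$ and $y^{-1}=y[u^{-1},0]$.
Let $y^*$ be the value of $y^{-1}(0)$ for $\eps_*=0$, so that $\|y^{-1}(0)-y^*\|\le C\eps_*$.
If $\eps_0$ is small, Lemma~\ref{lem:perron} in a high Sobolev norm shows that $\mu^*=\bar\mu+y^*$ is a probability density.

{\em The controller.}
Perform a recovery toward $\mu^*$ with tolerance $\kappa\eps_0^r/2$, and reset the clock to zero.
At time $kT$, for $k=0,1,\dots$, measure the discrepancy
\[
e_k\coloneqq y(kT)-y^{k-1}(kT).
\]
If $\|e_k\|>\kappa\eps_k^r$, start again with a recovery.
Otherwise set $w^k=w^{k-1}+G(\cdot-kT)e_k$, and obtain $u^k$ from $u^{k-1}$ by choosing $|a_k|\le\rho$ so that $y^k\coloneqq y[u^k,w^k]$ satisfies
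\begin{equation}\label{eq:match}
Py^k(kT)=Py(kT).
\end{equation}
Then apply $u^k$ on $[kT,(k+1)T)$.

By~\eqref{eq:fade}, the error in~\eqref{eq:match} at $a_k=0$ is at most $C\|e_k\|\le C\kappa\eps_k^r$.
For small $\kappa$, the lifting in Lemma~\ref{lem:correct} therefore provides $a_k$ as a measurable function of the observations.

{\em Tracking.}
The functions $y^k$ and $y^{k-1}$ have the same control and the same jumps before time $kT$.
By~\eqref{eq:match}, $Py^k(kT-)=Py(kT)-Pe_k=Py^{k-1}(kT)$.
Lemma~\ref{lem:perron} shows that they coincide before $kT$.
Hence $y^k(kT)=y^{k-1}(kT)+e_k=y(kT)$.
On $[kT,(k+1)T]$, the function $y^k$ is thus the noiseless solution starting from the observed state.
If this interval is quiet,~\eqref{eq:stab} gives
\[
\|e_{k+1}\|\le Cb_N\le\kappa\eps_*^r\le\kappa\eps_{k+1}^r
\]
for $C_1$ large, so no restart occurs.
By~\eqref{eq:fade} and~\eqref{eq:stab}, we also have $\|y\|+|u|\le C\eps_k$ on this interval.
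Likewise, a recovery on a quiet interval ends with $\|e_0\|\le\kappa\eps_0^r$ for large $N$.

{\em Conclusion.}
Return to the original time, and suppose that $[t-a,t]$ is quiet.
The step in progress at time $t-a$ ends within a bounded time.
After at most one further recovery there is no restart before $t$.
Therefore $\|y(t)\|^2+|u(t)|^2\le C(e^{-ca}+\eps_*^2)$.
Take $a=\min\{t,C\log N\}$ with $C$ large.
By~\eqref{eq:quiet}, the interval fails to be quiet with probability $O(N^{-2})$.
Since $y$ and $u$ are bounded and $\eps_*^2=C(\log N/N)^{1/r}$, this proves~\eqref{eq:uniform}.
\end{proof}

\section{Fourier shape functions}\label{sec:fourier}

\subsection{The depth of the uniform state}

Let $V=0$, $\bar\mu=(2\pi)^{-d}$, and $W=\sum_k\hat W_ke^{\mathrm ik\cdot x}$.
The eigenvalues of $\Lc$ are $\lambda_k=-|k|^2(\sigma+\hat W_k)$ for $k\neq0$.
Take the shape functions $\cos(l\cdot x)$ and $\sin(l\cdot x)$ for $l$ in a finite symmetric set $S$ with $S_0\subseteq S\subset\Z^d\setminus\{0\}$.
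Denote by $|k|_S$ the least number of elements of $S$, with repetitions, whose sum is $k$.

\begin{theorem}[Depth as a word length]\label{thm:fourier}
Let $W$ be smooth and even.
Suppose either that $S=\{0<|l|_\infty\le K\}$ or that $\hat W_k\ne0$ for all $k\ne0$.
For every $\sigma$ outside a set with no accumulation point in $(0,\infty)$, the uniform state is hyperbolic and, if it is unstable,
\[
r=\max\{|k|_S:k\ne0,\ \sigma+\hat W_k<0\}.
\]
In the first case, $|k|_S=\lceil|k|_\infty/K\rceil$.
\end{theorem}

\begin{proof}
By induction in~\eqref{eq:perron}, the Taylor term of degree $j$ of $y[u,0]$ contains only frequencies with $|k|_S\le j$.
The $k$th Fourier coefficient of $\Gamma$ thus has order at least $|k|_S$.
Corollary~\ref{cor:margin} gives $r\ge|k|_S$ for every unstable $k$, at every hyperbolic temperature.

For the converse, use the coordinates $z_k=\int e^{-\mathrm ik\cdot x}d\mu$, with $z_0=1$ and basis vectors $\mathbf e_k$.
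Let $g_l$ be the complex control field of $e^{\mathrm il\cdot x}$.
Then
\[
f(z)_k=-\sigma|k|^2z_k-\sum_l(k\cdot l)\hat W_lz_lz_{k-l},\qquad g_l(z)_k=-(k\cdot l)z_{k-l}.
\]
We have $g_l(0)=-|l|^2\mathbf e_l$, so the field $Y_l=[f,g_l]+\lambda_lg_l$ vanishes at $y=0$.
For nonzero $h$ and $k=h+l\ne0$, differentiation gives $DY_l(0)\mathbf e_h=-\beta(h,l)\mathbf e_k$, where
\begin{align*}
\beta(h,l)&=(k\cdot l)(\lambda_h+\lambda_l-\lambda_k)+|l|^2\bigl((k\cdot l)\hat W_l+(k\cdot h)\hat W_h\bigr)\\
&=(k\cdot l)\bigl(2\sigma\,l\cdot h+|k|^2\hat W_k-|h|^2\hat W_h\bigr)+|l|^2(k\cdot h)\hat W_h.
\end{align*}
Also $[Z,Y_l](0)=DY_l(0)Z(0)$ for any field $Z$.
Write $k=l_1+\dots+l_j$ with $j=|k|_S$.
If $\beta(l_1+\dots+l_{i-1},l_i)\neq0$ for $2\le i\le j$, then $\mathbf e_k$ is the value at zero of an element of the complexification of $\mathcal S_j$.

It remains to see that each of these conditions excludes at most one $\sigma$.
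The function $\beta$ is affine in $\sigma$, with slope $2(k\cdot l)(l\cdot h)$.
In the first case, choose all the $l_i$ in a closed orthant containing $k$, with a nonzero entry in a fixed coordinate where $|k|_\infty$ is attained.
Their inner products are positive, and so are the slopes.
In the second case, if $l\cdot h=0$ then $\beta=|l|^2|k|^2\hat W_k\neq0$, and if $k\cdot l=0$ then $\beta=|l|^2|k|^2\hat W_h\ne0$.

For each $\sigma_0>0$, only finitely many frequencies are unstable or neutral at some $\sigma\ge\sigma_0$.
We therefore exclude only finitely many such temperatures, including the values $-\hat W_k$.
Proposition~\ref{prop:bracket} completes the proof.
\end{proof}

\subsection{Examples with four controls}

We take $d=1$ and the shape functions~\eqref{eq:four}.

\subsubsection*{(a) Noisy Kuramoto model}
For $W=-K\cos x$, only the frequencies $\pm1$ can fail to be stable.
The uniform state passes the Hautus test for every coupling $K$, including the critical one, and $NJ_N$ converges by Theorem~\ref{thm:riccati}.

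\subsubsection*{(b) Attractive von Mises interaction}
For $W=-I_0(\vartheta)^{-1}e^{\vartheta\cos x}$ with $\vartheta>0$, the numbers $\sigma_k=-\hat W_k=I_k(\vartheta)/I_0(\vartheta)$ decrease strictly to zero.
Theorems~\ref{thm:main} and~\ref{thm:fourier} give, for each $r\ge1$,
\[
J_N=N^{-1/r+o(1)}\qquad\text{for all but finitely many }\sigma\in(\sigma_{2r+1},\sigma_{2r-1}).
\]

\subsubsection*{(c) Opinion dynamics}
The example in~\cite[Sec.~5.1]{KMP3} has $\sigma_k=-\hat W_k=2^{-k^2/8}$ and $\sigma=0.225$.
The state is hyperbolic, the frequencies $1\le|k|\le4$ are unstable, and the design there uses at least eight shape functions.
Here
\[
\beta(1,2)=6(4\sigma-9\sigma_3-\sigma_1)<0,\qquad\beta(2,2)=64(\sigma-2\sigma_4)<0.
\]
Hence the four shape functions~\eqref{eq:four} already hold the particles at the uniform state, with $r=2$ and $J_N=N^{-1/2+o(1)}$.

\section{Conclusions}

For smooth models whose control fields generate a dense Lie algebra, the Hautus test determines whether a hyperbolic steady state can be held at cost of order $1/N$.
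When it holds, the Riccati design with recovery is asymptotically optimal.
When it fails, the particles can still be held for all time, and the optimal exponent is the reciprocal of the depth.

Three questions remain open.
First, for $r\ge2$ our bounds differ by a factor $(\log N)^{1/r}$.
Second, we have not treated nonhyperbolic states that fail the Hautus test.
Third, the feedback of Theorem~\ref{thm:main} requires the model and solves a nonlinear equation at each sampling time, so a simpler law with the same exponent would be useful in practice.

\appendix
\section{Proof of Proposition~\ref{prop:reach}}\label{app:reach}

(i) Let $\mathcal D$ be the set of continuous maps $\Phi:\Omega\to\Omega$ such that, for every probability measure $\mu$, the push-forward $\Phi_\#\mu$ is a limit of states reachable from $\mu$ by piecewise constant controls.
This set is closed under uniform limits and, by~\eqref{eq:stab}, under composition.

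It contains the flow of $\nabla\alpha_j$ at any time $t\in\R$.
To see this, take $u_j=-t/\tau$ on $[0,\tau]$ and apply Gr\"onwall's lemma to the McKean-Vlasov SDE as $\tau\to0$.
By the product formulas for sums and commutators, $\mathcal D$ contains the flows of all fields in $\mathfrak g$.
If fields converge uniformly to a smooth field, their flows converge uniformly.
So $\mathcal D$ contains the flows of all smooth fields and, by discretizing time, those of all smooth time-dependent fields.

Following Moser~\cite{Mos}, given smooth positive probability densities $\rho_0,\rho_1$, solve $-\Delta\phi=\rho_1-\rho_0$.
The flow of $\nabla\phi/((1-t)\rho_0+t\rho_1)$ pushes $\rho_0$ to $\rho_1$.
Such densities are dense, and uncontrolled evolution for time $1$ turns any probability measure into one of them.
Hence every $\mu$ can be steered to distance less than $\rho$ from $\mu^*$.
By~\eqref{eq:stab}, the same control works on a neighborhood of $\mu$.
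Compactness gives a finite family.

(ii) Let $A_k$ be the space of $a\in\mathbb C^d$ such that $e^{\mathrm ik\cdot x}a$ lies in the complexification of $\mathfrak g$.
Then $l\in A_l$ for $l\in S_0$, and
\[
[e^{\mathrm il\cdot x}a,e^{\mathrm ih\cdot x}b]=\mathrm i\bigl((a\cdot h)b-(b\cdot l)a\bigr)e^{\mathrm i(l+h)\cdot x}.
\]
For $d\ge2$, the choice $a=l=e_i+e_j$ and $b=h=-e_j$ gives $e_i+2e_j\in A_{e_i}$.
Thus $A_{\pm e_i}=\mathbb C^d$ in every dimension.

If $A_l=A_h=\mathbb C^d$ and $0\ne l\ne h$, then $A_{l+h}=\mathbb C^d$.
Indeed, a covector $\xi$ annihilating all the brackets above satisfies $h\otimes\xi=\xi\otimes l$, which forces $\xi=0$.
For $d\ge2$, every frequency can be reached from $e_1$ by unit steps that avoid the steps from $\pm e_i$ to $\pm2e_i$.
For $d=1$, the frequencies $\pm2$ are given.
Hence $\mathfrak g$ contains all real trigonometric polynomial fields, and these are dense.\qed

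\begin{thebibliography}{99}
\small

\bibitem{AS} A. Agrachev and A. Sarychev, {\em Control on the manifolds of mappings with a view to the deep learning}, J. Dyn. Control Syst., 28 (2022), pp.~989--1008.

\bibitem{ABB} A. Arapostathis, A. Biswas, and V. S. Borkar, {\em Controlled equilibrium selection in stochastically perturbed dynamics}, Ann. Probab., 46 (2018), pp.~2749--2799.

\bibitem{BP} K. Beauchard and E. Pozzoli, {\em Small-time approximate controllability of bilinear Schr\"odinger equations and diffeomorphisms}, arXiv:2410.02383.

\bibitem{Bel} A. Bella\"iche, {\em The tangent space in sub-Riemannian geometry}, in Sub-Riemannian Geometry, Progr. Math. 144, Birkh\"auser, 1996, pp.~1--78.

\bibitem{BS} R. M. Bianchini and G. Stefani, {\em Graded approximations and controllability along a trajectory}, SIAM J. Control Optim., 28 (1990), pp.~903--924.

\bibitem{BC} S. Boyd and L. O. Chua, {\em Fading memory and the problem of approximating nonlinear operators with Volterra series}, IEEE Trans. Circuits Syst., 32 (1985), pp.~1150--1161.

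\bibitem{BKP} T. Breiten, K. Kunisch, and L. Pfeiffer, {\em Control strategies for the Fokker-Planck equation}, ESAIM Control Optim. Calc. Var., 24 (2018), pp.~741--763.

\bibitem{CDJS} P. Cardaliaguet, S. Daudin, J. Jackson, and P. E. Souganidis, {\em An algebraic convergence rate for the optimal control of McKean-Vlasov dynamics}, SIAM J. Control Optim., 61 (2023), pp.~3341--3369.

\bibitem{CGPS} J. A. Carrillo, R. S. Gvalani, G. A. Pavliotis, and A. Schlichting, {\em Long-time behaviour and phase transitions for the McKean-Vlasov equation on the torus}, Arch. Ration. Mech. Anal., 235 (2020), pp.~635--690.

\bibitem{CC} S. Chan-ashing and Q. Cormier, {\em Metastable confinement of particle systems near linearly stable McKean-Vlasov equilibria}, arXiv:2610.13655.

\bibitem{Cor} J.-M. Coron, {\em Control and Nonlinearity}, American Mathematical Society, 2007.

\bibitem{Cro} P. E. Crouch, {\em Dynamical realizations of finite Volterra series}, SIAM J. Control Optim., 19 (1981), pp.~177--202.

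\bibitem{CZ} R. F. Curtain and H. Zwart, {\em An Introduction to Infinite-Dimensional Linear Systems Theory}, Springer, 1995.

\bibitem{DPU} A. Duca, E. Pozzoli, and C. Urbani, {\em On the small-time bilinear control of a nonlinear heat equation: global approximate controllability and exact controllability to trajectories}, arXiv:2407.10521.

\bibitem{Hen} D. Henry, {\em Geometric Theory of Semilinear Parabolic Equations}, Lecture Notes in Math. 840, Springer, 1981.

\bibitem{KMP1} D. Kalise, L. M. Moschen, and G. A. Pavliotis, {\em Linearization-based feedback stabilization of McKean-Vlasov PDEs}, arXiv:2507.12411.

\bibitem{KMP2} D. Kalise, L. M. Moschen, and G. A. Pavliotis, {\em Feedback control and local convexification of Wasserstein gradient flows}, arXiv:2603.13588.

\bibitem{KMP3} D. Kalise, L. M. Moschen, and G. A. Pavliotis, {\em Mean-field feedback control on $N$-agent swarms: long-time local stabilization guarantees}, arXiv:2612.45336.

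\bibitem{KS} O. Kallenberg and R. Sztencel, {\em Some dimension-free features of vector-valued martingales}, Probab. Theory Related Fields, 88 (1991), pp.~215--247.

\bibitem{Mos} J. Moser, {\em On the volume elements on a manifold}, Trans. Amer. Math. Soc., 120 (1965), pp.~286--294.

\bibitem{Mun} S. Munoz, {\em The optimal rate of convergence in mean field control via recoupled shadow flows}, arXiv:2607.11062.

\end{thebibliography}
\end{document}
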